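\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\defeq}{\coloneqq}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sS}{\mathsf S}
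\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Optimal Operator Complexity of Gap-Certified\\
Trust-Region Methods in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We count the applications of $T$ and its adjoint needed to find an
$\eps$-stationary point of $f+R\circ T$, where $f$ is smooth and possibly
nonconvex, $R$ is convex, and $T$ maps a Hilbert space into a Banach space
$X$. Antil proved that a trust-region method with relative primal--dual gap
tests takes $O(\eps^{-2})$ outer trials, provided a suitable inner solver is
available. We construct such a solver in every Banach space, both for
Lipschitz regularizers and for extended-valued ones with a Slater point.
For Lipschitz regularizers, the unchanged outer method then uses
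$O(\eps^{-4})$ operator applications in any $X$, and
$O(\eps^{-2-2p/(3p-2)})$ if $X$ has martingale type $p$. It uses
$O(\eps^{-3})$ in UMD spaces and in $L^1$. The same orders hold under the
Slater condition when the initial sublevel set is bounded. We prove matching
lower bounds for all deterministic methods, with no logarithmic loss. The
optimal exponent is $3$ in $L^r$ for $1\le r<\infty$, and $4$ in $L^\infty$
and in spaces of continuous functions. Every number between $3$ and $4$ is
the optimal exponent of some Banach space.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Fix a bounded linear map $T$ from a real Hilbert space $W$ into a real Banach
space $X$. This paper concerns the cost of finding approximately stationary
points of
\begin{equation}\label{eq:problem}
 F(w)\defeq f(w)+R(Tw),\qquad w\in W,
\end{equation}
with $f$ smooth, possibly nonconvex, and $R$ convex. The regularizer suggests
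the choice of $X$. Sparsity and total-variation penalties are Lipschitz on
$L^1$, whereas pointwise constraints have interior points in
$C(\overline\Omega)$ or $L^\infty$. An application of $T$ or its adjoint may
require the solution of a differential equation, so these applications are a
natural unit of work.

Proximal trust-region methods with inexact evaluations were developed by
Baraldi and Kouri \cite{BK} and by Maia, Baraldi, and Kouri \cite{MBK}. Antil
\cite{Antil} accepts an approximate proximal step when its primal--dual gap
is small relative to its squared length. The main complexity result there,
Theorem~4.7, gives an $\eps$-stationary point after $O(\eps^{-2})$ outer
trials for any Banach space $X$. It assumes an inner procedure whose gaps are
finite and tend to zero, and it does not count inner work. Such a procedure
is supplied in \cite{Antil} for Lipschitz $R$ on a Hilbert space $X$. Its gap
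bound is $O(j^{-1})$, which allows on the order of $\eps^{-2}$ iterations for
each proximal problem.

Total costs have mostly been studied in Euclidean spaces. Drusvyatskiy and
Paquette \cite{DP} obtain the order $\eps^{-3}$, up to a logarithm, for
Lipschitz convex functions composed with smooth maps. This order is optimal
for smooth nonconvex--concave minimax problems \cite{PZL,ZXS}. Liu, Lin, and
Xu \cite{LLX} prove lower bounds for linear compositions in terms of a
condition number. Li and Pan \cite{LP} show that Lipschitz weakly convex
functions require on the order of $\eps^{-4}$ subdifferential queries. Their
bound does not apply to a method that knows $R$, observes the vector $Tw$,
and applies the adjoint to multipliers of its choice. For matrix games on a
simplex, such two-sided products have been studied in \cite{KS,KOS}, with
upper bounds that depend logarithmically on the dimension.

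We construct inner solvers for an arbitrary Banach space and bound the total
work of the method in \cite{Antil}, keeping its $O(\eps^{-2})$ bound on
trials. The number of operator applications is
\begin{equation}\label{eq:exponent}
 O(\eps^{-2-a_p}),\qquad a_p\defeq\frac{2p}{3p-2}\in[1,2],
\end{equation}
where $p\in[1,2]$ depends on $X$ (Theorem~\ref{thm:total}). The value $p=1$
is always admissible, and so is any martingale type of $X$. The value $p=2$
is admissible in $L^1$ and in every space with unconditional martingale
differences (UMD). Thus $L^r$, $1\le r<2$, has the Hilbert-space exponent,
although its best martingale type is $r$. The theorem also covers indicator
regularizers with a Slater point, and all tested points are feasible.

Theorem~\ref{thm:optimal} gives matching lower bounds. Every
infinite-dimensional $X$ requires on the order of $\eps^{-3}$ queries. Every
$X$ without finite cotype requires $\eps^{-4}$, and so does one space of
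Rademacher type~$2$. For each $p\in(1,2)$, the bound \eqref{eq:exponent} is
sharp in a space of martingale type $p$. The regularizer in all these lower
bounds is the norm of $X$.

Several ingredients come from earlier work. With a strongly convex dual
prox-function, $O(j^{-2})$ gap bounds go back to Nesterov \cite{Nesterov}.
Our averaging scheme follows the optimistic game dynamics of Wang and
Abernethy \cite{WA}. We replace the fixed prox-function by one that depends on
the history of the iteration. In $L^1$ this is the diagonal AdaGrad metric
\cite{DHS}, which Ene, Nguyen, and Vladu \cite{ENV} accelerate under diagonal
smoothness. In general spaces we use the extremal-function method of Pisier
\cite{Pisier} and Burkholder \cite[Section~4.5]{HNVW}. Regret bounds were
related to martingale type by Srebro, Sridharan, and Tewari \cite{SST}, and
to the UMD property and Rademacher averages by Foster, Rakhlin, and Sridharan
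\cite{FRS}. The lower bound uses the chains and resisting rotations of Carmon
et al.\ \cite{CDHS}, slowed by a difference operator as in \cite{SH,LLX}.
Monotone couplings and Euclidean aggregation of blocks also appear in
\cite{LP}. A general Banach space has too few rotations to conceal the range
of $T$, so we conceal it along the branches of a tree.

\paragraph{Scope.}
We count evaluations of $f$, $\nabla f$, $T$, and its adjoint, in exact
arithmetic. Convex problems that involve only $R$, the geometry of $X$, and
vectors already computed are assumed solvable and are not counted. The
prox-functions in these problems are explicit for $p=1$ and in Lebesgue
spaces. In the other cases they are defined by a supremum over martingales,
and we claim no efficient implementation. The lower bounds concern
deterministic methods and use subspaces of very large dimension. They do not
exclude faster rates for a fixed discretization.

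\section{Problem setting}
\label{sec:setting}
Write $\varphi\defeq R\circ T$, let $R^*$ be the conjugate of $R$, and let
$\B$ be the closed unit ball of $X^*$. The adjoint $T^\star:X^*\to W$ is
defined by $(T^\star\mu,w)=\pair{\mu}{Tw}$.

\begin{assumption}\label{ass:basic}
The functional $R:X\to(-\infty,+\infty]$ is convex, proper, and lower
semicontinuous. The gradient of $f:W\to\R$ exists and is $L_f$-Lipschitz.
The starting point $w^0\in\dom\varphi$ satisfies
$F(w^0)-\inf F\le\Gamma<\infty$.
\end{assumption}

\begin{assumption}\label{ass:R}
One of the following holds.
\begin{itemize}
\item[(L)] $R$ is finite and Lipschitz with a known constant $L_R>0$. In this
case $G$ denotes an upper bound for $L_R\norm T$.
\item[(S)] We know $\hat w\in W$, $\varrho>0$, and $\hat R\in\R$ such that
$R(x)\le\hat R$ whenever $\norm{x-T\hat w}\le\varrho$. We also know a point
$\hat\mu\in\dom R^*$.
\end{itemize}
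\end{assumption}

For the indicator of a closed convex set, (S) asks for a point $T\hat w$ in
its interior, and one may take $\hat R=0$ and $\hat\mu=0$.

For $w\in W$ and $t>0$, set $q=w-t\nabla f(w)$ and
\[
 \Psi_{q,t}(y)\defeq\frac{\norm{y-q}^2}{2t}+R(Ty),\qquad
 D_{q,t}(\mu)\defeq\pair{\mu}{Tq}-\frac t2\norm{T^\star\mu}^2-R^*(\mu).
\]
The gap $\cG_{q,t}(y,\mu)\defeq\Psi_{q,t}(y)-D_{q,t}(\mu)$ is nonnegative by
weak duality. Denote the minimizer of $\Psi_{q,t}$ by $w+s_\star(w;t)$. For a
fixed $\tau>0$, stationarity is measured by
\[
 \chi(w)\defeq\norm{s_\star(w;\tau)}/\tau .
\]
A \emph{request} $(w,t)$ asks the inner solver for a sequence of pairs
$(y,\mu)$ with finite gaps. The outer method applies two tests to these
pairs, the second only when $t=\tau$:
\begin{gather}
 \cG_{q,t}(y,\mu)\le\frac{\sigma^2}{2t}\norm{y-w}^2,\label{eq:relative}\\
 \frac{\norm{y-w}}\tau+\sqrt{\frac{2\cG_{q,\tau}(y,\mu)}\tau}\le\eps.
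 \label{eq:absolute}
\end{gather}

\begin{algorithm}[{Trust-region method of \cite[Algorithm~4.3]{Antil}}]
\label{alg:outer}
Fix $\sigma,\zeta\in(0,1)$, $\nu\in(0,1]$, $0<\eta_1<\eta_2<1$,
$0<\gamma_c<1<\gamma_e$, $0<\Delta_0\le\Delta_{\max}$, and $b_{\max}\ge0$.
For $k=0,1,\ldots$:
\begin{enumerate}
\item Run the request $(w^k,\tau)$ until a pair passes one of the two tests.
If it passes \eqref{eq:absolute}, return $w^k$.
\item Select a self-adjoint $B_k$ with $\norm{B_k}\le b_{\max}$, and put
$\bar t_k=\min\{\tau,(1-\sigma)/(1+\norm{B_k})\}$. For $i=0,1,\ldots$, run
the request $(w^k,\zeta^i\bar t_k)$ until \eqref{eq:relative} holds. Stop at
the first index $i=J_k$ with $\norm{y-w^k}\le\Delta_k$, and set
$s_k^{\rm C}=y-w^k$ and $t_k=\zeta^{J_k}\bar t_k$.
\item With
$\pred_k(d)\defeq\varphi(w^k)-\varphi(w^k+d)-(\nabla f(w^k),d)-\frac12(B_kd,d)$,
select $d_k$ such that $\norm{d_k}\le\Delta_k$ and
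$\pred_k(d_k)\ge\nu\pred_k(s_k^{\rm C})$.
\item Let $\rho_k=[F(w^k)-F(w^k+d_k)]/\pred_k(d_k)$. If $\rho_k<\eta_1$, put
$w^{k+1}=w^k$ and $\Delta_{k+1}=\gamma_c\Delta_k$. Otherwise accept
$w^{k+1}=w^k+d_k$, with $\Delta_{k+1}=\Delta_k$ if $\rho_k<\eta_2$ and
$\Delta_{k+1}=\min\{\gamma_e\Delta_k,\Delta_{\max}\}$ if $\rho_k\ge\eta_2$.
\end{enumerate}
\end{algorithm}

Steps 2--4 form a \emph{trial}. The choice $d_k=s_k^{\rm C}$ is always
allowed, and optional work spent on another $d_k$ is not counted. In this
section and in Section~\ref{sec:total}, $c$ and $C$ denote positive constants
that depend only on $L_f$, $\tau$, and the parameters fixed in
Algorithm~\ref{alg:outer}. Put
\[
 K_\eps\defeq\Gamma\eps^{-2}+1+\log(1/\eps),\qquad 0<\eps\le1.
\]
We use the following facts from \cite{Antil}: see Lemma~2.2,
Proposition~3.1, Theorem~3.4, Lemma~4.4, and Theorem~4.7 with its estimates
(4.11) and (4.14).

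\begin{proposition}[Known properties of the outer method]\label{prop:known}
Let Assumption~\ref{ass:basic} hold, let $0<\eps\le1$, and suppose that every
request produces finite gaps tending to zero.
\begin{enumerate}
\item[(i)] In $t$, the norm $\norm{s_\star(w;t)}$ is nondecreasing and
$\norm{s_\star(w;t)}/t$ is nonincreasing.
\item[(ii)] Every pair satisfies
$\norm{y-w-s_\star(w;t)}^2\le2t\cG_{q,t}(y,\mu)$. Under \eqref{eq:relative},
\[
 (1-\sigma)\norm{y-w}\le\norm{s_\star(w;t)}\le(1+\sigma)\norm{y-w}.
\]
\item[(iii)] At every trial, $\chi(w^k)\ge c\eps$, $\Delta_k\ge c\eps$, and
\[
 \pred_k(s_k^{\rm C})\ge\frac{1-\sigma}{2t_k}\norm{s_k^{\rm C}}^2>0,\qquad
 |1-\rho_k|\pred_k(d_k)\le\frac{L_f+b_{\max}}2\Delta_k^2 .
\]
\item[(iv)] After at most $CK_\eps$ trials, each with $J_k<\infty$, the
algorithm returns a point with $\chi\le\eps$.
\end{enumerate}
\end{proposition}

\section{Adaptive dual potentials}
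\label{sec:potentials}
The ball $\B$ need not carry a bounded strongly convex function. We use
instead a family of functions indexed by finite lists $h=(x_1,\ldots,x_n)$ in
$X$, including the empty list. Appending $x$ to $h$ gives the list $(h,x)$.

\begin{definition}[Potential]\label{def:potential}
A \emph{potential} on $X$ is a family of convex, weak$^*$ lower
semicontinuous functions $\Phi_h:\B\to[0,\infty)$ such that
\begin{equation}\label{eq:potential}
 \Phi_h'(\mu;\lambda-\mu)+\pair{\lambda-\mu}{x}
 \le\Phi_{(h,x)}(\lambda)-\Phi_h(\mu)
\end{equation}
for all lists $h$, all $x\in X$, and all $\mu,\lambda\in\B$. Here $\Phi_h'$
is the one-sided directional derivative. The potential has \emph{order}
$p\in[1,2]$ and \emph{constant} $M\ge1$ if, for every bounded linear
$T:W\to X$ and all $v_1,\ldots,v_n\in W$,
\begin{equation}\label{eq:order}
 \sup_\B\Phi_{(Tv_1,\ldots,Tv_n)}
 \le M\norm T\,n^{1/p-1/2}\Bigl(\sum_{i=1}^n\norm{v_i}^2\Bigr)^{1/2}.
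\end{equation}
\end{definition}

\subsection{Construction from martingale inequalities}
With independent uniform signs $\epsilon_i$, define
\[
 \sS_p(h)\defeq\Bigl(\sum_i\norm{x_i}^p\Bigr)^{1/p},\qquad
 \sS_{\rm rad}(h)\defeq\E_\epsilon\Bigl\|\sum_i\epsilon_ix_i\Bigr\|.
\]
Let $\sS$ denote either size. It is unchanged by inserting zeros, does not
increase when entries are deleted, and equals $\norm x$ on the list $(x)$.
If $x_i=Tv_i$ and $V^2=\sum_i\norm{v_i}^2$, then H\"older's inequality and
the identity $\E_\epsilon\norm{\sum_i\epsilon_iv_i}^2=V^2$ give
\begin{equation}\label{eq:sizes}
 \sS_p(h)\le\norm T\,n^{1/p-1/2}V,\qquad \sS_{\rm rad}(h)\le\norm T\,V.
\end{equation}
The second bound uses only the Hilbert structure of $W$. This is why
order~$2$ is possible in spaces of small type.

An \emph{adapted sequence} $\xi=(\xi_1,\ldots,\xi_n)$ consists of $X$-valued
variables on a finite probability space with a filtration
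$(\mathcal F_k)_{k=0}^n$, where $\xi_k$ is $\mathcal F_k$-measurable. Write
$\E_k$ for conditional expectation given $\mathcal F_k$, and put
\[
 \cM\xi\defeq\sum_{k=1}^n(\xi_k-\E_{k-1}\xi_k).
\]
The next lemma is a stopping-time argument of the Burkholder--Davis--Gundy
kind.

\begin{lemma}[Passage to first moments]\label{lem:moments}
If $\E\norm{\cM\xi}\le M_0\norm{\sS(\xi)}_{L^\infty}$ for all adapted
sequences, then all of them satisfy
\begin{equation}\label{eq:martingale}
 \E\norm{\cM\xi}\le M\,\E\,\sS(\xi)
\end{equation}
with $M=4(M_0+2)$.
\end{lemma}
\begin{proof}
The variables $S_k=\sS(\xi_1,\ldots,\xi_k)$, with $S_0=0$, are adapted and
nondecreasing, and $\norm{\xi_k}\le S_k$. For $m\in\mathbb Z$, let
$\xi^m_k=\xi_k\mathbf 1_{\{2^{m-1}<S_k\le2^m\}}$. Then $\xi=\sum_m\xi^m$ is a
finite sum and $\sS(\xi^m)\le2^m$. The events
$E_{m,l}=\{S_{l-1}\le2^{m-1}<S_l\}\in\mathcal F_l$ partition
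$E_m=\{S_n>2^{m-1}\}$, and
\[
 \xi_k^m=\xi_k^m\mathbf 1_{E_{m,k}}+\sum_{l<k}\xi_k^m\mathbf 1_{E_{m,l}}.
\]
By the triangle inequality, the first terms contribute at most
$2\cdot2^m\,\mathbb P(E_m)$ to $\E\norm{\cM\xi^m}$. For fixed $l$, apply the
hypothesis to $(\xi^m_k)_{k>l}$ conditionally on $E_{m,l}$. These terms
contribute at most $M_02^m\,\mathbb P(E_{m,l})$. Hence
$\E\norm{\cM\xi^m}\le(M_0+2)2^m\,\mathbb P(E_m)$. Sum over $m$ and use
$\sum_m2^m\mathbf 1_{E_m}\le4S_n$.
\end{proof}

\begin{lemma}[Extremal construction]\label{lem:extremal}
If \eqref{eq:martingale} holds for all adapted sequences, then $X$ has a
potential with $\Phi_h\le M\sS(h)$.
\end{lemma}
\begin{proof}
Taking the first supremum over all adapted sequences, define
\[
 U_h(z)\defeq\sup_\xi\E\bigl[\norm{z+\cM\xi}-M\sS(h,\xi)\bigr],\qquad
 \Phi_h(\mu)\defeq\sup_{z\in X}\{\pair\mu z-U_h(z)\}.
\]
The choice $\xi=0$ gives $U_h(z)\ge\norm z-M\sS(h)$. Since
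$\sS(h,\xi)\ge\sS(\xi)$, \eqref{eq:martingale} gives $U_h(z)\le\norm z$.
Thus $0\le\Phi_h\le M\sS(h)$ on $\B$. As a conjugate, $\Phi_h$ is convex and
weak$^*$ lower semicontinuous.

Fix $0<\theta<1$. Consider sequences whose first entry is $x$ with
probability $\theta$ and zero otherwise, with $\mathcal F_0$ trivial. On each
of the two events, continue with an arbitrary adapted sequence, padding with
zeros to equalize the lengths. Taking suprema over both continuations gives
\[
 U_h(z)\ge\theta U_{(h,x)}(z+(1-\theta)x)+(1-\theta)U_h(z-\theta x).
\]
For $\mu_\theta=\mu+\theta(\lambda-\mu)$ we also have
\[
 \pair{\mu_\theta}z=\theta\pair\lambda{z+(1-\theta)x}
 +(1-\theta)\pair\mu{z-\theta x}-\theta(1-\theta)\pair{\lambda-\mu}x .
\]
Subtracting and maximizing over $z$ yields
\[
 \Phi_h(\mu_\theta)\le\theta\Phi_{(h,x)}(\lambda)+(1-\theta)\Phi_h(\mu)
 -\theta(1-\theta)\pair{\lambda-\mu}x .
\]
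Subtract $\Phi_h(\mu)$, divide by $\theta$, and let $\theta\downarrow0$ to
obtain \eqref{eq:potential}.
\end{proof}

A space has \emph{martingale type} $p$ if, for some $\beta$, all finite
martingale difference sequences in it satisfy
$\E\norm{\sum_kd_k}^p\le\beta^p\sum_k\E\norm{d_k}^p$. It is \emph{UMD} if,
for some $\beta$, they satisfy
$\norm{\sum_kd_k}_{L^2}\le\beta\norm{\sum_k\pm d_k}_{L^2}$ for all choices of
signs. The Lebesgue, Sobolev, and Schatten spaces with exponent in
$(1,\infty)$ are UMD \cite{HNVW}. We need two standard inequalities. In a UMD
space, the Stein--Bourgain inequality \cite[Theorem~4.2.23]{HNVW} states that
\begin{equation}\label{eq:stein}
 \Bigl\|\sum_k\epsilon_k\E_{k-1}\xi_k\Bigr\|_{L^2}
 \le\beta\Bigl\|\sum_k\epsilon_k\xi_k\Bigr\|_{L^2},
\end{equation}
where the norms include the average over the signs. In every normed space,
the Khintchine--Kahane inequality \cite{LO} states that
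\begin{equation}\label{eq:kahane}
 \Bigl(\E_\epsilon\Bigl\|\sum_i\epsilon_ix_i\Bigr\|^2\Bigr)^{1/2}
 \le\sqrt2\,\sS_{\rm rad}(h).
\end{equation}

\begin{theorem}[Existence of potentials]\label{thm:potentials}
\leavevmode
\begin{enumerate}
\item[(a)] Every Banach space has a potential of order $1$ with $M=2$.
\item[(b)] Every space of martingale type $p\in(1,2]$ has a potential of
order $p$.
\item[(c)] If $Y$ is UMD, every closed subspace of $L^1(\Omega;Y)$ has a
potential of order $2$. In particular, this holds for $Y$ itself and for
$L^1(\Omega;\R^d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take the constant functions $\Phi_h=2\sS_1(h)$ and use
\eqref{eq:sizes}. In case (b),
\[
 \E\norm{\cM\xi}\le2\beta\Bigl(\sum_k\E\norm{\xi_k}^p\Bigr)^{1/p}
 \le2\beta\norm{\sS_p(\xi)}_{L^\infty}.
\]
Lemmas~\ref{lem:moments} and \ref{lem:extremal}, with \eqref{eq:sizes}, give
the claim.

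For adapted sequences in $Y$, average the UMD inequality over the signs and
apply \eqref{eq:stein} and \eqref{eq:kahane}:
\[
 \E\norm{\cM\xi}\le\beta(1+\beta)\Bigl\|\sum_k\epsilon_k\xi_k\Bigr\|_{L^2}
 \le\sqrt2\,\beta(1+\beta)\norm{\sS_{\rm rad}(\xi)}_{L^\infty}.
\]
Lemma~\ref{lem:moments} gives \eqref{eq:martingale} in $Y$ with
$\sS=\sS_{\rm rad}$. Both sides of that inequality are first moments of
norms. Applying it at almost every point of $\Omega$ and integrating
therefore proves it in $L^1(\Omega;Y)$, and hence in each subspace.
Lemma~\ref{lem:extremal} and \eqref{eq:sizes} complete the proof of (c).
\end{proof}

\subsection{Explicit potentials in Lebesgue spaces}
Let $X=L^r(\Omega;\R^d)$ over a $\sigma$-finite measure space, with conjugate
exponent $r'$. For a list $h$, put $g_h\defeq(\sum_i|x_i|^2)^{1/2}$ pointwise
and $N_h\defeq\norm{g_h}_{L^r}$.

\begin{proposition}\label{prop:explicit}
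For $1\le r\le2$, the following is a potential of order $2$ with $M=23$:
\[
 \Phi_h(\mu)=\begin{cases}
 \displaystyle\frac12\int g_h|\mu|^2+2N_h,&r=1,\\[8pt]
 \displaystyle\frac{N_h^{r-1}}2\int g_h^{2-r}|\mu|^2
   +\frac{N_h}4\int|\mu|^{r'}+15N_h,&1<r\le2.
 \end{cases}
\]
\end{proposition}
\begin{proof}
These functions are convex. For $r>1$ they are continuous on a reflexive
space, hence weakly lower semicontinuous. For $r=1$, weak$^*$ lower
semicontinuity follows from
$\int g_h|\mu|^2=\sup_{\phi\in L^\infty}\int g_h(2\mu\cdot\phi-|\phi|^2)$.
H\"older's inequality gives $\Phi_h\le16N_h$ on $\B$. Applying
\eqref{eq:kahane} pointwise and then Minkowski's inequality gives
$N_h\le\sqrt2\,\sS_{\rm rad}(h)$. Thus \eqref{eq:order} follows from
\eqref{eq:sizes}.

To prove \eqref{eq:potential}, write $g,N$ for $g_h,N_h$ and $g_+,N_+$ for
the quantities associated with $(h,x)$. Let $\delta=|\lambda-\mu|$ pointwise.
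If $r=1$, then $\delta\le2$ and $|x|^2=(g_++g)(g_+-g)$, so
\begin{equation}\label{eq:scalar}
 \delta|x|\le\tfrac14\delta^2(g_++g)+(g_+-g)
 \le\tfrac12g\delta^2+2(g_+-g).
\end{equation}
The integral of the right side is at most
$\Phi_{(h,x)}(\lambda)-\Phi_h(\mu)-\Phi_h'(\mu;\lambda-\mu)$, as required.

Let $r>1$. By Clarkson's inequality, $|\lambda|^{r'}$ exceeds its
linearization at $\mu$ by at least $2(\delta/2)^{r'}$. It therefore suffices
to show that
\[
 \int\delta|x|\le\frac{N^{r-1}}2\int g^{2-r}\delta^2
 +\frac N2\int(\delta/2)^{r'}+15(N_+-N).
\]
If $N_+\ge2N$, the left side is at most $2N_+\le4(N_+-N)$. Otherwise we may
assume by homogeneity that $N=1$ and $N_+<2$. Young's inequality and
concavity of powers at most one give
\[
\begin{array}{lll}
 \delta|x|\le\frac12g^{2-r}\delta^2+\frac12g^{r-2}|x|^2,\quad
 &g_+^r-g^r\ge(\sqrt2-1)g^{r-2}|x|^2\quad&\text{if }0<|x|\le g,\\[4pt]
 \delta|x|\le\frac12(\delta/2)^{r'}+2|x|^r,
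 &g_+^r-g^r\ge(\sqrt2-1)|x|^r&\text{if }|x|>g.
\end{array}
\]
In both cases
$\delta|x|\le\frac12g^{2-r}\delta^2+\frac12(\delta/2)^{r'}+5(g_+^r-g^r)$.
Integrate and use $N_+^r-1\le N_+^2-1\le3(N_+-1)$.
\end{proof}

Inequality \eqref{eq:scalar}, applied to norms, also shows that
$\Phi_h=\sS_2(h)(2+\omega)$ is a potential of order~$2$ whenever $\omega\ge0$
is bounded, weak$^*$ lower semicontinuous, and $1$-strongly convex on $\B$.
This classical situation includes Hilbert spaces and $L^r$ for
$2\le r<\infty$, with $\omega$ a multiple of the squared norm.

\section{A dual averaging inner solver}
\label{sec:inner}
Fix a potential of order $p$ and constant $M$, and let $a_p$ be as in
\eqref{eq:exponent}, so that $2/a_p=3-2/p$. We first assume (L).

\begin{algorithm}[Inner iteration]\label{alg:inner}
Given $q$ and $t$, put $y^0=q$ and $A_j=j(j+1)/2$. On $L_R\B$, write
$\Theta_j(\lambda)\defeq L_R\Phi_{(x_1,\ldots,x_j)}(\lambda/L_R)$, with the
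empty list for $j=0$. For $j=1,2,\ldots$, compute
\begin{gather}
 z^j=jTy^{j-1}+\sum_{i=1}^{j-1}iTy^i,\qquad
 \lambda^j\in\argmin_{\lambda\in L_R\B}
 \bigl\{A_jR^*(\lambda)-\pair\lambda{z^j}+\Theta_{j-1}(\lambda)\bigr\},
 \label{eq:dualstep}\\
 \mu^j=\frac1{A_j}\sum_{i=1}^ji\lambda^i,\qquad
 y^j=q-tT^\star\mu^j,\qquad x_j=j(Ty^j-Ty^{j-1}).\notag
\end{gather}
Submit the pair $(\bar y^j,\mu^j)$, where
$\bar y^j=A_j^{-1}\sum_{i=1}^jiy^i$.
\end{algorithm}

The set $\dom R^*$ is nonempty and lies in the weak$^*$ compact ball $L_R\B$,
so the minimum in \eqref{eq:dualstep} is finite and attained. Each iteration
applies $T$ and $T^\star$ once. Evaluating the gap needs no further
application, because $T\bar y^j$ is known by linearity. The norm of $T$ is
not an input. For $R=L_R\norm\cdot_{L^1}$ and the potential of
Proposition~\ref{prop:explicit}, the dual update is the pointwise formula
\[
 \lambda^j=\frac{L_R\,z^j}
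 {\max\bigl\{|z^j|,(\sum_{i<j}|x_i|^2)^{1/2}\bigr\}},\qquad 0/0\defeq0 .
\]

\begin{theorem}[Gap bound]\label{thm:gap}
Under (L), Algorithm~\ref{alg:inner} satisfies
\begin{equation}\label{eq:gap}
 \cG_{q,t}(\bar y^j,\mu^j)\le\frac t8(6MG)^2\,j^{-2/a_p}\qquad(j\ge1).
\end{equation}
\end{theorem}
\begin{proof}
On $\dom R^*$, define
$\cL_j(\lambda)=\sum_{i=1}^ji\,(R^*(\lambda)-\pair\lambda{Ty^i})$ and
$Z_j=\inf(\cL_j+\Theta_j)$. Then $Z_0\ge0$. The objective in
\eqref{eq:dualstep} equals $\cL_j+\pair\cdot{x_j}+\Theta_{j-1}$. For
$\lambda\in\dom R^*$, optimality of $\lambda^j$, convexity of $\cL_j$, and
\eqref{eq:potential} give
\begin{align*}
 0&\le\cL_j(\lambda)-\cL_j(\lambda^j)+\pair{\lambda-\lambda^j}{x_j}
      +\Theta_{j-1}'(\lambda^j;\lambda-\lambda^j)\\
  &\le\cL_j(\lambda)+\Theta_j(\lambda)-\cL_j(\lambda^j)-\Theta_{j-1}(\lambda^j).
\end{align*}
Hence $Z_j\ge Z_{j-1}+j(R^*(\lambda^j)-\pair{\lambda^j}{Ty^j})$. Since
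$\inf\cL_j=-A_jR(T\bar y^j)$, we also have
$Z_j\le-A_jR(T\bar y^j)+\sup\Theta_j$. Summation and convexity of $R^*$ yield
\begin{equation}\label{eq:dualpart}
 A_j\bigl[R(T\bar y^j)+R^*(\mu^j)\bigr]-\sum_{i=1}^ji\pair{\lambda^i}{Ty^i}
 \le\sup\Theta_j.
\end{equation}

Put $u^i=y^i-q$, $v_i=i(y^i-y^{i-1})$, and $V^2=\sum_{i=1}^j\norm{v_i}^2$.
The updates give $-itT^\star\lambda^i=A_iu^i-A_{i-1}u^{i-1}$, and
\[
 2(A_iu^i-A_{i-1}u^{i-1},u^i)
 =i\norm{u^i}^2+A_i\norm{u^i}^2-A_{i-1}\norm{u^{i-1}}^2
  +A_{i-1}\norm{u^i-u^{i-1}}^2 .
\]
Sum this identity, using convexity of the squared norm and
$A_{i-1}\ge i^2/4$ for $i\ge2$:
\[
 -\sum_{i=1}^ji\pair{\lambda^i}{Ty^i}
 \ge A_j\Bigl[\frac{\norm{\bar y^j-q}^2}{2t}+\frac t2\norm{T^\star\mu^j}^2
      -\pair{\mu^j}{Tq}\Bigr]+\frac{V^2-\norm{v_1}^2}{8t}.
\]
Insert this into \eqref{eq:dualpart}. We have
$\norm{v_1}=t\norm{T^\star\lambda^1}\le tG$ and $x_i=Tv_i$, so
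\eqref{eq:order} gives
\[
 A_j\cG_{q,t}(\bar y^j,\mu^j)
 \le MGj^{1/p-1/2}V-\frac{V^2}{8t}+\frac{tG^2}8
 \le2tM^2G^2j^{2/p-1}+\frac{tG^2}8 .
\]
Finally use $A_j\ge j^2/2$ and $4M^2+\frac14\le\frac92M^2$.
\end{proof}

\subsection{Extended-valued regularizers}
Under (S), a finite gap requires a feasible primal point. We use an exact
penalty and then restore feasibility by the standard device of moving toward
the Slater point. For given $q$ and $t$, put
\begin{equation}\label{eq:Lambda}
 \hat\Psi\defeq\frac{\norm{\hat w-q}^2}{2t}+\hat R,\qquad
 \Lambda\defeq1+\frac{\hat\Psi-D_{q,t}(\hat\mu)}\varrho,
\end{equation}
and let $R_\Lambda(x)\defeq\inf_{x'}\{R(x')+\Lambda\norm{x-x'}\}$.
Condition (S) gives
$R^*(\hat\mu)\ge\pair{\hat\mu}{T\hat w}+\varrho\norm{\hat\mu}-\hat R$, and
therefore
\[
 D_{q,t}(\hat\mu)\le\frac{\norm{\hat w-q}^2}{2t}+\pair{\hat\mu}{T\hat w}
 -R^*(\hat\mu)\le\hat\Psi-\varrho\norm{\hat\mu}.
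\]
Thus $\Lambda>\norm{\hat\mu}$. It follows that $R_\Lambda$ is finite, convex,
and $\Lambda$-Lipschitz. Its conjugate agrees with $R^*$ on $\Lambda\B$.

Run Algorithm~\ref{alg:inner} for $R_\Lambda$ with $L_R=\Lambda$. At
iteration $j$, choose $x'\in X$ such that, with $e=\norm{T\bar y^j-x'}$,
\[
 R(x')+\Lambda e\le R_\Lambda(T\bar y^j)+t/j^2 .
\]
Set $\theta=e/(e+\varrho)$ and $\tilde y^j=(1-\theta)\bar y^j+\theta\hat w$,
and submit the pair $(\tilde y^j,\mu^j)$.

\begin{proposition}[Feasible pairs]\label{prop:slater}
Under (S), the gap of this pair for the original regularizer satisfies
\[
 \cG_{q,t}(\tilde y^j,\mu^j)\le\frac t8(6M\Lambda\norm T+3)^2\,j^{-2/a_p}.
\]
\end{proposition}
\begin{proof}
If $e>0$, then
$T\tilde y^j=(1-\theta)x'+\theta\,[T\hat w+\varrho(T\bar y^j-x')/e]$. Hence
$R(T\tilde y^j)\le(1-\theta)R(x')+\theta\hat R$, which also holds if $e=0$.
Let $\Psi^\Lambda$ be the proximal objective for $R_\Lambda$. Convexity and
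$(1-\theta)e=\theta\varrho$ give
\[
 \Psi_{q,t}(\tilde y^j)
 \le(1-\theta)\bigl[\Psi^\Lambda(\bar y^j)+t/j^2\bigr]
   +\theta(\hat\Psi-\Lambda\varrho)<\infty .
\]
By weak duality,
$\hat\Psi-\Lambda\varrho\le D_{q,t}(\hat\mu)\le\Psi_{q,t}(\tilde y^j)$. Since
$\theta<1$, we obtain
$\Psi_{q,t}(\tilde y^j)\le\Psi^\Lambda(\bar y^j)+t/j^2$. The two dual
objectives agree at $\mu^j$. Apply Theorem~\ref{thm:gap} with
$G=\Lambda\norm T$ and use $2/a_p\le2$.
\end{proof}

\section{Cauchy searches and total work}
\label{sec:total}
A single search in step~2 may make many requests. A long search, however,
forces an accepted step with a large decrease. This keeps logarithmic factors
out of the leading term of the total count.

\begin{lemma}[Number and size of the requests]\label{lem:requests}
Under the hypotheses of Proposition~\ref{prop:known},
Algorithm~\ref{alg:outer} makes at most $CK_\eps$ requests. Every request
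$(w^k,t)$ in step~2 satisfies $\norm{s_\star(w^k;t)}\ge c\eps$.
\end{lemma}
\begin{proof}
We use parts (i)--(iii) of Proposition~\ref{prop:known}. The first request of
a search has $\norm{s_\star(w^k;\bar t_k)}\ge\bar t_k\chi(w^k)\ge c\eps$.
Any later request follows a step that passed \eqref{eq:relative} and was
longer than $\Delta_k$. Therefore
\begin{equation}\label{eq:later}
 \norm{s_\star(w^k;t)}\ge\zeta\norm{s_\star(w^k;t/\zeta)}
 \ge\zeta(1-\sigma)\Delta_k\ge c\eps .
\end{equation}

If $J_k\ge1$, then \eqref{eq:later} gives $\norm{s_k^{\rm C}}\ge c\Delta_k$.
Since $t_k\le\tau\zeta^{J_k}$,
\[
 \pred_k(d_k)\ge c\,\zeta^{-J_k}\Delta_k^2,\qquad
 |1-\rho_k|\le C\zeta^{J_k}.
\]
Thus there is an integer $J_*$ with $1\le J_*\le C$ such that every trial
with $J_k\ge J_*$ is accepted. Because $\zeta^{-J}\ge J\log(1/\zeta)$, such a
trial reduces $F$ by at least $cJ_k\eps^2$. No trial increases $F$, so these
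$J_k$ sum to at most $C\Gamma\eps^{-2}$. The number of requests is
$1+\sum_k(J_k+2)$, and Proposition~\ref{prop:known}(iv) bounds the remaining
terms.
\end{proof}

\begin{theorem}[Termination and total work]\label{thm:total}
Let $X$ be any real Banach space, and let Assumptions~\ref{ass:basic} and
\ref{ass:R} hold. Answer the requests of Algorithm~\ref{alg:outer} as in
Section~\ref{sec:inner}, using a potential of order $p$ and constant $M$.
For $0<\eps\le1$, the algorithm returns $w\in\dom\varphi$ with
$\chi(w)\le\eps$. The numbers of trials, requests, and evaluations of $f$ and
$\nabla f$ are at most $CK_\eps=O(\eps^{-2})$.

Under (L), the total number of applications of $T$ and $T^\star$ is at most
\begin{equation}\label{eq:total}
 CK_\eps\bigl[1+(MG/\eps)^{a_p}\bigr].
\end{equation}
Under (S), it is $O(\eps^{-2-a_p})$ provided $\{F\le F(w^0)\}$ is bounded.
In either case, the potentials of Theorem~\ref{thm:potentials} give the
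following totals:
\begin{enumerate}
\item[(a)] $O(\eps^{-4})$ for every $X$;
\item[(b)] $O(\eps^{-2-2p/(3p-2)})$ if $X$ has martingale type $p$;
\item[(c)] $O(\eps^{-3})$ if $X$ is UMD or, more generally, a closed subspace
of $L^1(\Omega;Y)$ with $Y$ UMD.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gap} and Proposition~\ref{prop:slater}, every request
produces finite gaps tending to zero. Proposition~\ref{prop:known} and
Lemma~\ref{lem:requests} give the first assertions.

All requests have $t\le\tau$. We claim that the $j$th gap of each request is
at most
\begin{equation}\label{eq:H}
 \frac{H^2}{8t}\,j^{-2/a_p},
\end{equation}
with $H$ independent of the request and of $\eps$. Under (L), take
$H=6MG\tau$. Under (S), the iterates stay in the bounded sublevel set, so the
points $q=w^k-t\nabla f(w^k)$ stay in a fixed bounded set. By
\eqref{eq:Lambda}, $t\Lambda$ is bounded for such $q$ and $t\le\tau$. We may
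then take $H=6M\norm T\sup(t\Lambda)+3\tau$.

Consider a request in step~1, and suppose its gap $\cG$ is at most
$\tau\sigma^2\eps^2/8$. If \eqref{eq:relative} fails, then
$\norm{y-w}/\tau<\sigma^{-1}\sqrt{2\cG/\tau}\le\eps/2$, and
\eqref{eq:absolute} holds. By \eqref{eq:H}, the request has ended once
$j\ge(H/(\sigma\tau\eps))^{a_p}$.

Next consider a request in step~2, and suppose its gap is at most
$\sigma^2\norm{s_\star}^2/(8t)$. Proposition~\ref{prop:known}(ii) gives
$\norm{y-w}\ge\norm{s_\star}/2$, so \eqref{eq:relative} holds. By
\eqref{eq:H} and Lemma~\ref{lem:requests}, this happens once
$j\ge(H/(\sigma c\eps))^{a_p}$.

Each request therefore takes at most $1+C(H/\eps)^{a_p}$ inner iterations,
with two operator applications per iteration. Starting a request and
evaluating a trial need a bounded number of further applications.
Multiplying by the number of requests completes the proof.
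\end{proof}

\section{Lower bounds}
\label{sec:lower}
We normalize $W=\ell_2$, $w^0=0$, and $L_f=\tau=L_R=1$. Given $X$ and
$\Gamma,G>0$, an \emph{instance} is a triple $(f,R,T)$ satisfying
Assumption~\ref{ass:basic} and (L) with these constants. A deterministic
method knows $X$, $R$, $\Gamma$, $G$, and $\eps$. It chooses queries
$(w,\mu)\in W\times X^*$ adaptively and receives
\[
 f(w),\qquad\nabla f(w),\qquad Tw,\qquad T^\star\mu .
\]
Its queries and its output may be arbitrary functions of the earlier replies.
Let $Q_X(\eps)$ be the least number of queries with which some method returns
a point with $\chi\le\eps$ on every instance. Algorithm~\ref{alg:outer} with
$B_k=0$ and $d_k=s_k^{\rm C}$ is such a method, so \eqref{eq:total} bounds
$Q_X(\eps)$ from above.

\subsection{Difference operators on trees}
Fix integers $m,N\ge1$ and put $n=m(N+1)$. Let $\mathcal T$ be the set of
words of length $1,\ldots,N$ over an alphabet of $2n$ letters. The
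\emph{children} of a word, possibly the empty word, are its one-letter
extensions. We write $\omega'\preceq\omega$ if $\omega'$ is a nonempty prefix
of $\omega$, allowing equality. The space
$E=\R^{\{1,\ldots,m\}\times\mathcal T}$ consists of $m$ blocks. Besides the
Euclidean norm $|\cdot|$, it carries the norm
\[
 \norm x_\pi\defeq
 \Bigl(\sum_{b=1}^m\max_{\omega\in\mathcal T}|\pi_{b,\omega}(x)|^2\Bigr)^{1/2},
 \qquad \pi_{b,\omega}(x)\defeq\sum_{\omega'\preceq\omega}x_{b,\omega'} .
\]
By the Cauchy--Schwarz inequality, $\norm x_\pi\le\sqrt N|x|$.

A \emph{branch family} consists of words $\omega_{b,k}$ and vectors
$e_{b,k}\in E$, for $1\le b\le m$ and $1\le k\le N$, with the following
properties. The word $\omega_{b,k}$ is a child of $\omega_{b,k-1}$, where
$\omega_{b,0}$ is empty. The vector $e_{b,k}$ is supported on the children of
$\omega_{b,k-1}$ in block $b$, has entry $1$ at $\omega_{b,k}$, and satisfies
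$|e_{b,k}|^2\le2$. For $u=(u_{b,k})\in\R^n$, indexed by $1\le b\le m$ and
$0\le k\le N$, define
\[
 \cD u\defeq\sum_{b=1}^m\sum_{k=1}^N(u_{b,k-1}-u_{b,k})e_{b,k},\qquad
 \osc(u)\defeq\Bigl(\sum_{b=1}^m\max_k|u_{b,0}-u_{b,k}|^2\Bigr)^{1/2}.
\]

\begin{lemma}[Embeddings]\label{lem:embed}
In each case below there is $\eta_0>0$ with the following property. For all
$m$ and $N$, some linear map $\cJ:E\to X$ satisfies
\begin{equation}\label{eq:embed}
 \eta\osc(u)\le\norm{\cJ\cD u}_X\le|u|,\qquad\eta=\eta_0N^{1/p-1},
\end{equation}
for every branch family and every $u$.
\begin{enumerate}
\item[(a)] $X$ is infinite-dimensional and $p=2$.
\item[(b)] $X$ does not have finite cotype and $p=1$.
\item[(c)] $1<p<2$ and $X$ is a certain space $X_p$ of martingale type $p$.
\item[(d)] $X$ is a certain space $X_\circ$ of Rademacher type $2$, and $p=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the branch, $\pi_{b,\omega_{b,k}}(\cD u)=u_{b,0}-u_{b,k}$. If $\omega$
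leaves the branch immediately after $\omega_{b,k}$, where $0\le k<N$, then
\[
 \pi_{b,\omega}(\cD u)=u_{b,0}-u_{b,k}+\alpha(u_{b,k}-u_{b,k+1})
\]
for an entry $\alpha\in[-1,1]$ of $e_{b,k+1}$. These formulas and the
disjoint supports of the $e_{b,k}$ give
\begin{equation}\label{eq:Dbounds}
 \osc(u)\le\norm{\cD u}_\pi\le3|u|,\qquad|\cD u|\le3|u| .
\end{equation}
For (a)--(c) it therefore suffices to take $\cJ=\cJ_0/3$, where $\cJ_0$ is
linear and
\begin{equation}\label{eq:J0}
 \tfrac12N^{1/p-1}\norm x_\pi\le\norm{\cJ_0x}_X\le\max\{\norm x_\pi,|x|\}.
\end{equation}

(a) Dvoretzky's theorem \cite{MS} gives $\cJ_0$ with
$\frac12|x|\le\norm{\cJ_0x}\le|x|$, which implies \eqref{eq:J0}.

(b) By the Maurey--Pisier theorem \cite{MS}, $X$ contains almost isometric
copies of every $\ell_\infty^d$, and hence of every finite-dimensional normed
space. Choose $\cJ_0$ with
$\frac12\norm x_\pi\le\norm{\cJ_0x}\le\norm x_\pi$.

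(c) Let $E_0$ and $E_1$ be the complexification of $E$ with the norms
$\norm\cdot_\pi$ and $|\cdot|$. Let $E_\theta=[E_0,E_1]_\theta$ be the
complex interpolation space with $\theta=2-2/p$. Interpolation gives
\[
 N^{-\theta/2}\norm x_\pi\le\norm x_{E_\theta}\le\max\{\norm x_\pi,|x|\}.
\]
On a finite filtered probability space, the map
$(\xi_k)\mapsto\sum_k(\E_k\xi_k-\E_{k-1}\xi_k)$ has norm at most $2$ from
$\ell_1(L^1(E_0))$ to $L^1(E_0)$. By orthogonality, it has norm at most $1$
from $\ell_2(L^2(E_1))$ to $L^2(E_1)$. Since
$[L^1(E_0),L^2(E_1)]_\theta=L^p(E_\theta)$ isometrically
\cite[Theorem~5.1.2]{BL}, it has norm at most $2$ from
$\ell_p(L^p(E_\theta))$ to $L^p(E_\theta)$. Thus $E_\theta$ has martingale
type $p$ with constant $2$. The same holds for the $\ell_p$-sum $X_p$ of
these spaces over all $(m,N)$, regarded as a real space. The inclusion of $E$
in $X_p$ satisfies \eqref{eq:J0}.

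(d) Let $bv$ be the space of sequences of bounded variation. Pisier and Xu
\cite{PX} proved that the real interpolation space
$(bv,\ell_\infty)_{1-1/r,r}$ has type $2$ for $2<r<\infty$. Let $Y$ be this
space for $r=3$. Then $X_\circ=\ell_2(Y)$ also has type $2$. The inclusion
$Y\subset\ell_\infty$ is continuous. Interpolating the maps $\ell_1\to bv$
and $\ell_\infty\to\ell_\infty$ shows that, for disjoint finite intervals
$I_l\subset\mathbb N$,
\begin{equation}\label{eq:intervals}
 \Bigl\|\sum_l\alpha_l\mathbf 1_{I_l}\Bigr\|_Y
 \le C_0\norm\alpha_{\ell_3}\le C_0|\alpha|,
\end{equation}
with an absolute constant $C_0$. Enumerate $\mathcal T$ lexicographically.
The words with prefix $\omega$ then form an interval $I(\omega)$. Let the
$b$th component of $\cJ_0x$ be $\sum_\omega x_{b,\omega}\mathbf 1_{I(\omega)}$.
Its entries are the numbers $\pi_{b,\omega}(x)$, followed by zeros. By
\eqref{eq:Dbounds}, $\norm{\cJ_0\cD u}$ is at least a constant times
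$\osc(u)$.

For the upper bound, fix a block and suppress $b$. Put $I_k=I(\omega_k)$ for
$0\le k\le N$, and $I_{N+1}=\emptyset$. The component of $\cJ_0\cD u$ is
\[
 u_0\mathbf 1_{I_0}-\sum_{k=0}^Nu_k\mathbf 1_{I_k\setminus I_{k+1}}
 +\sum_{k=1}^N(u_{k-1}-u_k)\sum_{\omega\ne\omega_k}e_k(\omega)\mathbf 1_{I(\omega)}.
\]
Each $I_k\setminus I_{k+1}$ is a union of at most two intervals. The
intervals with nonzero coefficients in the last double sum are pairwise
disjoint, and $\sum_{\omega\ne\omega_k}e_k(\omega)^2\le1$. Applying
\eqref{eq:intervals} to the three terms and summing squares over the blocks
gives $\norm{\cJ_0\cD u}\le5C_0|u|$. Take $\cJ=\cJ_0/(5C_0)$.
\end{proof}

\subsection{A hard family of instances}

\begin{proposition}\label{prop:hard}
Let $\cJ$ and $\eta>0$ satisfy the two inequalities in \eqref{eq:embed} for
every branch family. If
\begin{equation}\label{eq:budget}
 2^{11}m\eps^2\le\Gamma,\qquad 2^7\eps\sqrt N\le\eta G,
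\end{equation}
then $Q_X(\eps)\ge m(N+1)$. This holds already for instances with
$R=\norm\cdot_X$.
\end{proposition}
\begin{proof}
\emph{The instances.}
Let $\vartheta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by
$1$ on the right. Define
\[
 \psi(\alpha,\beta)=-\vartheta(\alpha)\,\vartheta\Bigl(\frac{\beta+2}4\Bigr)
 +\frac12\min\{\beta,0\}^2 .
\]
This function is nonincreasing in both variables and at least $-1$. It
vanishes, together with its gradient, at the origin. The bounds
$0\le\vartheta'\le3/2$ and $|\vartheta''|\le6$ show that $\nabla\psi$ is
$7$-Lipschitz. Since $\vartheta'\ge9/8$ on $[1/4,3/4]$, and the quadratic
term has slope at most $-1$ for $\beta\le-1$,
\begin{equation}\label{eq:slope}
 \partial_\beta\psi(\alpha,\beta)\le-\tfrac14
 \qquad(\alpha\ge1,\ \beta\le1).
\end{equation}

Put $\delta=2^7\eps$, $\kappa_0=\kappa_N=1$, and $\kappa_k=\sqrt N$ for
$0<k<N$. Given a branch family and $n$ orthonormal vectors $v_{b,k}\in W$,
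let $u_{b,k}(w)=\kappa_k(v_{b,k},w)/\delta$. With the convention
$u_{0,N}\equiv1$, define
\[
 f(w)=\frac{\delta^2}8\sum_{b=1}^m\psi\bigl(u_{b-1,N}(w),u_{b,0}(w)\bigr),
 \qquad Tw=\frac{\delta^2}\eta\cJ\cD u(w),\qquad R=\norm\cdot_X .
\]
The terms of $f$ depend on disjoint sets of orthonormal coordinates, so
$\nabla f$ is $1$-Lipschitz. Moreover, $F(0)\le0$,
$F\ge-m\delta^2/8\ge-\Gamma$, and $\norm T\le\delta\sqrt N/\eta\le G$. Thus
$(f,R,T)$ is an instance. By \eqref{eq:embed},
$\varphi(w)\ge\delta^2\osc(u(w))$. Every $d$ in the span of the $v_{b,k}$ is
determined by $u(d)$ and satisfies
\begin{equation}\label{eq:dnorm}
 \norm d^2\le3\delta^2\sum_{b=1}^m\max_k u_{b,k}(d)^2 .
\end{equation}

\emph{Stationarity requires the last coordinate.}
Let $z\in W$, write $u=u(z)$, and suppose $u_{m,N}<1$. We show that every
$g\in\nabla f(z)+\partial\varphi(z)$ has $\norm g>2\eps$. For any $d\in W$,
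\[
 (g,d)\le(\nabla f(z),d)+\varphi(z+d)-\varphi(z).
\]
If $\osc(u)>0$, take $d$ in the span with
$u_{b,k}(d)=\max\{u_{b,0},u_{b,N}\}-u_{b,k}$. Then $u(z+d)$ is constant on
each block, so $\varphi(z+d)=0$. The coordinates of $d$ on which $f$ depends
are nonnegative, so $(\nabla f(z),d)\le0$. Hence
$(g,d)\le-\delta^2\osc(u)$. By \eqref{eq:dnorm},
$\norm d\le\sqrt{12}\,\delta\osc(u)$, and therefore
$\norm g\ge\delta/\sqrt{12}$.

If $\osc(u)=0$, then $u$ is constant on each block. Let $b$ be the first
block whose value is below $1$. Then $u_{b-1,N}\ge1$. Take $d$ in the span
with $u(d)=1$ on block $b$ and $u(d)=0$ on the other blocks. Then $Td=0$ and
$\norm d\le\sqrt3\,\delta$. Monotonicity of $\psi$ and \eqref{eq:slope} give
$(g,d)\le-\delta^2/32$. In both cases $\norm g>\delta/64=2\eps$.

Now suppose $(v_{m,N},w)=0$ and $\chi(w)\le\eps$. Put $s=s_\star(w;1)$ and
$z=w+s$. Then $u_{m,N}(z)\le\eps/\delta<1$. By proximal optimality,
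$g=\nabla f(z)-\nabla f(w)-s$ lies in $\nabla f(z)+\partial\varphi(z)$, and
$\norm g\le2\eps$. This is a contradiction. Consequently,
\begin{equation}\label{eq:failure}
 (v_{m,N},w)=0\quad\Longrightarrow\quad\chi(w)>\eps .
\end{equation}

\emph{The resisting oracle.}
Consider a method that makes at most $n-1$ queries. We may assume that it
makes exactly $n-1$ queries $(w^i,\mu^i)$, and we denote its output by $w^n$.
Number the pairs $(b,k)$ by $i(b,k)=(b-1)(N+1)+k+1$. At stage $i=i(b,k)$,
after seeing the $i$th query or the output, we make two choices.
\begin{enumerate}
\item Choose a unit vector $v_{b,k}$ orthogonal to $w^1,\ldots,w^i$ and to
the vectors $v_{b',k'}$ already chosen.
\item If $k<N$, choose $\omega_{b,k+1}$ and $e_{b,k+1}$, as required for a
branch family, so that $\pair{\mu^l}{\cJ e_{b,k+1}}=0$ for all $l\le i$.
\end{enumerate}
The second choice imposes at most $n$ linear conditions on the
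$2n$-dimensional space of vectors supported on the children of $\omega_{b,k}$
in block $b$. The orthogonal projector $\Pi$ onto their solution space has
trace at least $n$. Hence $\Pi_{\omega\omega}\ge1/2$ for some child $\omega$.
Let $\omega_{b,k+1}=\omega$, and let $e_{b,k+1}$ be the corresponding column
of $\Pi$ divided by $\Pi_{\omega\omega}$. Its entry at $\omega$ is $1$, and
its squared norm is $1/\Pi_{\omega\omega}\le2$.

We check that the reply to query $i$ is the same for all later choices that
obey these rules. First, $u_{b,k}(w^i)=0$ whenever $i(b,k)\ge i$. A term
$(u_{b,k-1}-u_{b,k})e_{b,k}$ with $i(b,k-1)\ge i$ therefore contributes
nothing to $Tw^i$. By the second rule, it contributes nothing to
$T^\star\mu^i$. Every other term involves only vectors fixed by stage $i$.
Likewise, a term of $f$ with $i(b,0)>i$ has both arguments zero at $w^i$, so
its value and gradient vanish. The other terms of $f$ involve only vectors
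fixed by stage $i$.

We may thus answer each query as it arrives, and all replies agree with the
instance completed at stage $n$. On that instance the method returns $w^n$,
which is orthogonal to $v_{m,N}$. By \eqref{eq:failure}, the method fails.
\end{proof}

\subsection{The optimal exponents}

\begin{theorem}[Optimal complexity]\label{thm:optimal}
Fix $\Gamma,G>0$. For all sufficiently small $\eps$, and up to constant
factors that depend only on $X$, every infinite-dimensional Banach space
satisfies
\[
 \Gamma G\eps^{-3}\lesssim Q_X(\eps)\lesssim\Gamma G^2\eps^{-4}.
\]
In the same sense:
\begin{enumerate}
\item[(a)] $Q_X(\eps)\asymp\Gamma G\eps^{-3}$ if $X$ is infinite-dimensional
and either has martingale type $2$ or is a closed subspace of
$L^1(\Omega;Y)$ with $Y$ UMD. This includes $L^r(0,1)$ for $1\le r<\infty$.
\item[(b)] $Q_X(\eps)\asymp\Gamma G^2\eps^{-4}$ if $X$ does not have finite
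cotype. This includes $L^\infty(0,1)$, $C[0,1]$, and $c_0$. The same order
holds for the space $X_\circ$ of type $2$.
\item[(c)] $Q_{X_p}(\eps)\asymp\Gamma G^{a_p}\eps^{-2-a_p}$ for $1<p<2$.
\end{enumerate}
Thus every exponent in $[3,4]$ occurs. In (a)--(c), the method of
Theorem~\ref{thm:total} is optimal up to a constant factor.
\end{theorem}
\begin{proof}
For small $\eps$, the bound \eqref{eq:total} is at most a constant times
$\Gamma(MG)^{a_p}\eps^{-2-a_p}$. Theorem~\ref{thm:potentials} then gives all
the upper bounds. For the lower bounds, use the appropriate case of
Lemma~\ref{lem:embed} with
\[
 m=\lfloor2^{-11}\Gamma\eps^{-2}\rfloor,\qquad
 N=\lfloor(2^{-7}\eta_0G/\eps)^{a_p}\rfloor .
\]
Both integers are positive for small $\eps$. Since $1/a_p=3/2-1/p$, they
satisfy \eqref{eq:budget}. Proposition~\ref{prop:hard} gives
\[
 Q_X(\eps)\ge m(N+1)\ge2^{-12}\,\Gamma\eps^{-2}\,(2^{-7}\eta_0G/\eps)^{a_p}.
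 \qedhere
\]
\end{proof}

The space $X_\circ$ shows that martingale type cannot be replaced by
Rademacher type in Theorem~\ref{thm:total}(b). The spaces $L^p(0,1)$ and
$X_p$ show that martingale type does not determine the exponent either. We do
not know a single geometric invariant that determines it in every Banach
space.

\begin{thebibliography}{99}\small

\bibitem{Antil} H.~Antil. Relative primal--dual gap certificates for
operator-composite trust-region methods. arXiv:2609.27348, 2026.

\bibitem{BK} R.~J. Baraldi and D.~P. Kouri. A proximal trust-region method
for nonsmooth optimization with inexact function and gradient evaluations.
\emph{Math. Program.}, 201, 2023.

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An
Introduction}. Springer, 1976.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower
bounds for finding stationary points~I. \emph{Math. Program.}, 184, 2020.

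\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing
compositions of convex functions and smooth maps. \emph{Math. Program.}, 178,
2019.

\bibitem{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods
for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.},
12, 2011.

\bibitem{ENV} A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods
for constrained convex optimization and variational inequalities.
arXiv:2007.08840, 2020.

\bibitem{FRS} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: A new
approach to adaptive online learning. arXiv:1704.04010, 2017.

\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis.
\emph{Analysis in Banach Spaces, Volume~I}. Springer, 2016.

\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix
games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of
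simplex-based matrix games. arXiv:2412.06990, 2024.

\bibitem{LO} R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the
Khinchin--Kahane inequality. \emph{Studia Math.}, 109, 1994.

\bibitem{LP} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex
optimization. arXiv:2608.03246, 2026.

\bibitem{LLX} W.~Liu, Q.~Lin, and Y.~Xu. Lower complexity bounds of
first-order methods for affinely constrained composite non-convex problems.
arXiv:2502.17770, 2025.

\bibitem{MBK} L.~F. Maia, R.~Baraldi, and D.~P. Kouri. An inexact weighted
proximal trust-region method. arXiv:2601.09024, 2026.

\bibitem{MS} V.~D. Milman and G.~Schechtman. \emph{Asymptotic Theory of
Finite Dimensional Normed Spaces}. Lecture Notes in Math. 1200, Springer,
1986.

\bibitem{Nesterov} Yu.~Nesterov. Excessive gap technique in nonsmooth convex
minimization. \emph{SIAM J. Optim.}, 16, 2005.

\bibitem{PZL} S.~Pan, T.~Zheng, and J.~Li. Optimal deterministic first-order
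oracle complexity for nonconvex-concave minimax optimization.
arXiv:2609.14235, 2026.

\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex
spaces. \emph{Israel J. Math.}, 20, 1975.

\bibitem{PX} G.~Pisier and Q.~Xu. Random series in the real interpolation
spaces between the spaces $v_p$. \emph{Probab. Theory Related Fields}, 76,
1987.

\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of
online mirror descent. In \emph{Advances in Neural Information Processing
Systems}, 2011.

\bibitem{SH} H.~Sun and M.~Hong. Distributed non-convex first-order
optimization and information processing: Lower complexity bounds and rate
optimal algorithms. \emph{IEEE Trans. Signal Process.}, 67, 2019.

\bibitem{WA} J.-K. Wang and J.~Abernethy. Acceleration through optimistic
no-regret dynamics. In \emph{Advances in Neural Information Processing
Systems}, 2018.

\bibitem{ZXS} M.~Zhang, Z.~Xu, and A.~M.-C. So. A single-loop method with
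optimal leading-order oracle complexity for optimization and game
stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973,
2026.

\end{thebibliography}
\end{document}
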